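# Structured variable selection, polytope edges and optimality of the scan selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butucea, Mammen, Ndaoud and Tsybakov showed that maximum likelihood (the scan selector) recovers an $s$-sparse binary vector with at most twice the optimal Hamming risk. We determine for which structural constraints such distribution-free optimality holds. The governing quantity is the Hamming length $\ell$ of the longest edge of the polytope of admissible vectors. For every class and arbitrary independent observations, the Hamming loss of the scan selector is stochastically smaller, under the posterior, than $O(\ell\log 2\ell)$ times the loss of any other selector. Once variables may be duplicated, no factor below $\ell$ is possible. For classes defined by equations we obtain the sharp factor $\ell$. In particular, the sharp minimax factor for classification into $k$ groups of known sizes is $k$. For the expected loss, the factor is at most $12/5$ for every matroid, and the sharp factor for spanning trees is $2$. This yields a statistical characterization of matroids.

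## 1. Introduction

Let $\Lambda$ be a finite set of labels and let $\eta\in\Lambda^d$ be unknown. Given $\eta$, the observations $X_1,\dots,X_d$ are independent, and $X_j$ has density $f_{j,\eta_j}$. The densities are known and otherwise arbitrary. Variable selection is the case $\Lambda=\{0,1\}$, where we identify a vector with its support.

A *selector* $\tilde\eta$ is a possibly randomized statistic with values in $\Lambda^d$. Its loss is the Hamming distance
$$|\tilde\eta-\eta|=\sum_{j=1}^d\mathbf 1(\tilde\eta_j\ne\eta_j).$$

Structural information is expressed by a prior $\pi$ on $\Lambda^d$. We write $\mathbf P,\mathbf E$ when $\eta\sim\pi$, and $\mathbf P_\eta,\mathbf E_\eta$ when $\eta$ is fixed. Our main examples are the *product-form priors on a class* $\mathcal A\subset\Lambda^d$:
$$\pi(x)\propto\mathbf 1(x\in\mathcal A)\prod_j v_j(x_j),\qquad v_j>0.$$
They include the uniform prior on $\mathcal A$. Selectors are not required to take values in $\mathcal A$. The *scan selector* is
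$$\hat\eta\in\mathop{\rm argmax}_{x\in\Lambda^d}\ \pi(x)\prod_{j=1}^d f_{j,x_j}(X_j).$$
Under the uniform prior it is the maximum likelihood estimator over $\mathcal A$.

The pivotal selection problem of [BNST18] concerns two densities $f_0,f_1$ and the class $\Theta_d(s)$ of binary vectors with $s$ ones. For this problem, [BMNT21] gives two optimality properties of the scan selector, assuming only that the likelihood ratios have no ties. It is exactly minimax for the probability of wrong recovery, and it is minimax within a factor 2 for the Hamming risk.

The Bayes form of the first property holds for any posterior mode. The second does not. The Hamming-optimal selector is determined by the posterior marginals, whereas the mode may have exponentially small posterior mass and lie far from the bulk of the posterior. This is a long-standing objection to using the mode in discrete problems [MMP87, CL08]. On the other hand, the mode is often much easier to compute. It is therefore natural to ask for which structures it can be trusted, whatever the distributions.

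For $\Theta_d(s)$ one can exploit permutation symmetry, which makes the rule that keeps the $s$ largest likelihood ratios optimal among invariant rules of size $s$ (cf. [BG52]). This argument is unavailable for structured classes. For planted spanning trees, maximum likelihood is analyzed in [MMX25], and [CDL26] shows that it can be improved by adding noise. Other comparisons between maximum likelihood and optimal estimators rely on Gaussian noise. They concern convex constraints [Cha14], sparse tensor models [CPSB21], or risks integrated over the noise level [Zad26]. We do not know of an earlier distribution-free comparison for spanning trees or general matroids.

We show that the answer depends on one number $\ell$: the largest number of labels of $\hat\eta$ that can change when a single observation changes. For a binary class, $\ell$ is the Hamming length of the longest edge of $\mathrm{conv}(\mathcal A)$. Our main result is that every selector $\tilde\eta$ satisfies
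$$\mathbf P(|\hat\eta-\eta|>Kt)\le\mathbf P(|\tilde\eta-\eta|>t)\qquad\text{for all }t\ge0,\tag{1.1}$$
where $K$ depends on $\ell$ only. At $t=0$ this is exact optimality for the probability of wrong recovery. Integrating over $t$ gives
$$\mathbf E|\hat\eta-\eta|\le K\,\mathbf E|\tilde\eta-\eta|.\tag{1.2}$$
The constants are as follows.

| Structure | Inequality | Valid factor $K$ | Worst-case lower bound |
|---|---|---|---|
| Any prior | (1.1) | $\ell(\lceil2\log_2\ell\rceil+5)$ | $\ell$ |
| Class defined by equations | (1.1) | $\ell$ | $\ell$ |
| $k$ groups of known sizes | (1.1) | $k$ | $k$ |
| Bases of a matroid | (1.2) | $12/5$ | $2$ |
| Spanning trees, regular matroids | (1.2) | $2$ | $2$ |

These are Bayes statements. They become minimax statements when the model is symmetric. We do not close the gaps in the first and fourth rows.

Some ingredients of the proofs have precedents. Fixing one coordinate at the price of one edge is the idea behind Naddef's diameter bound for 0/1 polytopes [Nad89], and our counting lemma uses the Pascal recursion familiar from the Sauer–Shelah lemma. Short edges appear in [AASV21] as a consequence of fractional log-concavity, and a converse is conjectured there. Our general theorem needs no such property. The constant $12/5$ uses the log-concavity of matroid polynomials [AOV21, BH20].

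Section 2 contains the general theorem and its converse. Section 3 treats classes defined by equations, and Section 4 treats matroids. The longer proofs are in the Appendix.

## 2. Bayes and minimax properties of the scan selector

### 2.1. Edge length

A *tilt* of $\pi$ is a probability distribution of the form
$$\mu(x)\propto\pi(x)\prod_jw_j(x_j),\qquad w_j\ge0.$$
Every posterior is a tilt. Conditioning a tilt on $\{x_j=a\}$ or on $\{x_j\ne a\}$ gives a tilt, and changes the weights at site $j$ only.

Two distinct points are *adjacent* if they are the only two modes of some tilt. The *edge length* $\ell=\ell(\pi)$ is the largest Hamming distance between adjacent points. We set $\ell=1$ if $\pi$ is a point mass.

All product-form priors on $\mathcal A$ have the same tilts, so we may write $\ell(\mathcal A)$. If $\mathcal A\subset\{0,1\}^d$, the sets of modes of these tilts are exactly the vertex sets of the faces of $\mathrm{conv}(\mathcal A)$. Adjacent points are then the endpoints of the edges.

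**Lemma 1.** *Let two tilts have weights that differ at one site only, and let them have unique modes $x$ and $x'$. Then $|x-x'|\le\ell$.*

*Proof.* Let $j$ be that site and put $m(z)=\pi(z)\prod_{i\ne j}w_i(z_i)$. Then $x$ is the unique maximizer of $m$ on $\{z_j=x_j\}$, and $x'$ is its unique maximizer on $\{z_j=x'_j\}$. If $x_j=x_j'$, this gives $x=x'$. Otherwise set $w_j(x_j)=1/m(x)$, $w_j(x_j')=1/m(x')$, and $w_j=0$ elsewhere. The only modes of this tilt are $x$ and $x'$. ∎

Conversely, a tie between adjacent points can be broken either way at a site where they differ. So $\ell$ is exactly the worst-case sensitivity of the scan selector to one observation.

### 2.2. The general comparison theorem

Set $K(\ell)=\ell(\lceil2\log_2\ell\rceil+5)$.

**Theorem 1.** *For every prior $\pi$, all densities $f_{j,a}$, every rule for breaking ties in $\hat\eta$, and every selector $\tilde\eta$, inequality (1.1) holds with $K=K(\ell(\pi))$. It also holds conditionally on the observations.*

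Condition on the data and on the randomization of both selectors. Then $\eta$ is distributed according to a tilt $\mu$, the scan selector is a mode $x^*$ of $\mu$, and $\tilde\eta$ is a fixed point $c\in\Lambda^d$. Since distances are integers, (1.1) and (1.2) follow respectively from
$$\mu\{x:|x-x^*|\le Kt\}\ge\mu\{x:|x-c|\le t\},\qquad t=0,1,2,\dots,\tag{2.1}$$
$$\sum_x\mu(x)|x-x^*|\le K\sum_x\mu(x)|x-c|.\tag{2.2}$$

All our upper bounds start from the same reduction. Call $\mu$ *generic* if its positive values are pairwise distinct. Say that $\mu$ *lies between $x^*$ and $c$* if $x_j\in\{x_j^*,c_j\}$ for all $j$ and all $x$ in its support. In that case
$$|x-x^*|+|x-c|=n:=|x^*-c|\qquad\text{on the support of }\mu.\tag{2.3}$$

**Lemma 2.** *Let $K\ge\ell$. Suppose that (2.1) holds whenever $\mu$ is a generic tilt lying between its mode $x^*$ and $c$. Then it holds for every tilt $\mu$, every mode $x^*$ of $\mu$, and every $c$. The same is true of (2.2).*

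*Proof.* Multiplying each $w_j(x_j^*)$ by $1+\varepsilon$ makes $x^*$ the unique mode. A further small perturbation of the positive weights makes the tilt generic, since each tie defines a hyperplane in the log-weights. For fixed $x^*$ and $c$, both inequalities are preserved under limits in $\mu$. So we may assume that $\mu$ is generic, and argue by induction on the size of its support.

If $\mu$ lies between $x^*$ and $c$, there is nothing to prove. Otherwise there are a site $j$ and a label $a\notin\{x_j^*,c_j\}$ with $\mu\{x_j=a\}>0$. Then $\mu$ is a mixture of
$$\mu^0=\mu(\cdot\mid x_j\ne a)\qquad\text{and}\qquad\mu^1=\mu(\cdot\mid x_j=a).$$
Both are generic tilts with smaller supports. The mode of $\mu^0$ is $x^*$, so the induction hypothesis applies to $(\mu^0,x^*,c)$.

Let $y$ be the mode of $\mu^1$. By Lemma 1, $|y-x^*|\le K$. Let $c'$ be $c$ with its $j$th label replaced by $a$. On the support of $\mu^1$,
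$$|x-c|=|x-c'|+1,\qquad|x-x^*|\le|x-y|+K.$$
Hence the inequality for $(\mu^1,y,c')$, which holds by induction, implies the inequality for $(\mu^1,x^*,c)$. It remains to average over the two components. ∎

The next lemma is the second ingredient. If a point is far from the mode, then many points near the mode are at least as probable. Write $\binom T{\le m}=\sum_{i\le m}\binom Ti$.

**Lemma 3.** *Let $\mu$ be a generic tilt with mode $x^*$, and let $T,m\ge0$ be integers. Suppose that $\mu(z)>0$ and $|z-x^*|>\ell(T-1)$. Then at least $\binom T{\le m}$ points $x$ satisfy*
$$\mu(x)\ge\mu(z)\qquad\text{and}\qquad|x-x^*|\le\ell m.$$

Lemma 3 and Theorem 1 are proved in Appendix A. Lemma 2 is what removes the dependence on $d$. After the reduction, the ball of radius $t$ around $c$ contains at most $\binom n{\le t}$ points of the support, and Lemma 3 supplies enough points near $x^*$ to outweigh it.

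Call the model *symmetric* if the densities do not depend on $j$ and some group of permutations of the sites acts transitively on $\mathcal A$. In a symmetric model we use the uniform prior and break ties uniformly at random.

**Corollary 1.** *Consider a symmetric model, and let $K$ be any constant for which (1.1) holds, for example $K(\ell(\mathcal A))$. For every non-decreasing function $\psi$,*
$$\sup_{\eta\in\mathcal A}\mathbf E_\eta\,\psi\big(|\hat\eta-\eta|/K\big)\le\inf_{\tilde\eta}\sup_{\eta\in\mathcal A}\mathbf E_\eta\,\psi\big(|\tilde\eta-\eta|\big).$$

*Proof.* The law of $|\hat\eta-\eta|$ under $\mathbf P_\eta$ is the same for all $\eta\in\mathcal A$. So the left side equals $\mathbf E\,\psi(|\hat\eta-\eta|/K)$. By (1.1) this is at most $\mathbf E\,\psi(|\tilde\eta-\eta|)$, which is at most the maximal risk of $\tilde\eta$. ∎

Thus, when $\ell$ is bounded, a single selector attains the minimax order of all moments and all quantiles of the loss. It achieves exact recovery (risk tending to zero) and almost full recovery (risk $o(s)$) whenever any selector does.

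### 2.3. Short edges are necessary

A long edge alone does no harm: on the class $\{(0,\dots,0),(1,\dots,1)\}$ the scan selector is optimal. It becomes harmful as soon as one variable has interchangeable substitutes.

For $\mathcal A\subset\{0,1\}^d$, a site $j$ and $M\ge1$, define the *duplicated class* $\mathcal A^{j,M}$ by replacing site $j$ with $M$ sites. These all equal 0 if $x_j=0$, and exactly one of them equals 1 if $x_j=1$. Let $\rho(\mathcal A)$ be the smallest $K$ for which (1.2) holds for all the classes $\mathcal A^{j,M}$, all product-form priors on them, all densities and all selectors.

**Theorem 2.** *For every class $\mathcal A\subset\{0,1\}^d$ with $\ell=\ell(\mathcal A)\ge2$,*
$$\ell\le\rho(\mathcal A)\le\ell(\lceil2\log_2\ell\rceil+5).$$

The proof is in Appendix A. Hence, on a family of classes closed under duplication, the scan selector is optimal within a uniform constant if and only if the edge lengths are bounded.

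## 3. Classes defined by equations

Let $G$ be an abelian group, $b\in G$, and $\varphi_j:\Lambda\to G$. Consider
$$\mathcal A=\Big\{x\in\Lambda^d:\ \sum_{j=1}^d\varphi_j(x_j)=b\Big\}.\tag{3.1}$$
This covers prescribed numbers of active variables in possibly overlapping groups, budget equations, parity checks and degree constraints. For these classes the logarithm disappears.

**Theorem 3.** *For a product-form prior on a class (3.1), inequality (1.1) holds with $K=\ell(\mathcal A)$.*

*Proof.* By Lemma 2, let $\mu$ lie between its mode $x^*$ and $c$. Absorb the prior into the weights $w_j$, and put
$$J=\{j:c_j\ne x_j^*,\ w_j(c_j)>0\}.$$
For $U\subset J$, let $x^U$ equal $c$ on $U$ and $x^*$ elsewhere. Call $U$ *null* if $\sum_{j\in U}(\varphi_j(c_j)-\varphi_j(x_j^*))=0$. The support of $\mu$ consists of the points $x^U$ with $U$ null. For these sets,
$$r(U):=\prod_{j\in U}\frac{w_j(c_j)}{w_j(x_j^*)}=\frac{\mu(x^U)}{\mu(x^*)}\le1.$$

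Fix a null set $Y$ of maximal cardinality. Removing a null subset from a null set leaves a null set, so $Y$ can be partitioned into minimal non-empty null sets. Fix such a partition and call its members *blocks*. If $C$ is a block, then $x^*$ and $x^C$ are the only members of $\mathcal A$ between $x^*$ and $x^C$. They are therefore adjacent, and $|C|\le\ell$.

Let $U$ be the random null set with $x^U\sim\mu$. Let $R$ be the null set obtained from $U$ by deleting every block that $U$ contains entirely. Let $F$ be the union of the blocks disjoint from $R$.

Given $R$, the set $U$ is the union of $R$ and an arbitrary collection of blocks of $F$. Since $r$ is multiplicative, these blocks are included independently, with probabilities $r(C)/(1+r(C))\le1/2$. Consequently, given $R$, the variable $|F\cap U|$ is stochastically smaller than $|F\setminus U|$.

Put $q=|(Y\setminus F)\setminus R|$, which is a function of $R$. Every block in $Y\setminus F$ has a site outside $R$, so $|Y\setminus F|\le\ell q$. The set $R\cup F$ is null, so the maximality of $Y$ gives $|R|\le|Y|-|F|\le\ell q$. Therefore
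$$|x^U-x^*|=|R|+|F\cap U|\le\ell\,(q+|F\cap U|),$$
$$|x^U-c|\ge|Y\setminus U|=q+|F\setminus U|.$$
This proves (2.1) conditionally on $R$, and hence unconditionally. ∎

The edge length of (3.1) is easy to bound. Let $x,x'$ be two modes of a tilt $\mu$. Suppose that the set of sites where they differ splits into two non-empty parts, and that switching from $x$ to $x'$ on either part preserves the equation. The two resulting points have masses with product $\mu(x)\mu(x')$, so they are modes too. Thus the difference between adjacent points cannot be split in this way.

Consider now classification into $k$ groups of known sizes. Here $|\Lambda|=k$, the observations with label $a$ have distribution $P_a$, and $\mathcal A$ consists of the labelings with prescribed counts. The model is symmetric, and the scan selector solves a transportation problem.

**Corollary 2.** *For any group sizes, any distributions $(P_a)_{a\in\Lambda}$ and any non-decreasing $\psi$,*
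$$\sup_{\eta\in\mathcal A}\mathbf E_\eta\,\psi\big(|\hat\eta-\eta|/k\big)\le\inf_{\tilde\eta}\sup_{\eta\in\mathcal A}\mathbf E_\eta\,\psi\big(|\tilde\eta-\eta|\big).$$

*Proof.* The class has the form (3.1) with $G=\mathbb Z^k$. For $x,x'\in\mathcal A$, draw an arc $x_j\to x'_j$ for every site where they differ. This directed multigraph on $\Lambda$ is balanced, so it decomposes into simple cycles. If $x$ and $x'$ are adjacent, there is only one cycle. Hence $\ell\le k$, and Theorem 3 and Corollary 1 apply. ∎

For $k=2$ this recovers both optimality properties in [BMNT21], with ties allowed.¹ It also describes the whole minimax tail. Suppose that the likelihood ratios are almost surely distinct, and let $t<\min(s,d-s)$ be a non-negative integer. Let $p_t$ be the probability that the $(t+1)$th smallest likelihood ratio on the support is below the $(t+1)$th largest one off the support. Then $p_t=\mathbf P_\eta(|\hat\eta-\eta|>2t)$, and so
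$$\inf_{\tilde\eta}\sup_{\eta\in\Theta_d(s)}\mathbf P_\eta(|\tilde\eta-\eta|>2t)\ \le\ p_t\ \le\ \inf_{\tilde\eta}\sup_{\eta\in\Theta_d(s)}\mathbf P_\eta(|\tilde\eta-\eta|>t).$$

The constants in Theorem 3 and Corollary 2 are sharp even for the minimax expected loss.

**Proposition 1.** *The ratio of the Hamming risk of the scan selector to the minimax Hamming risk can be arbitrarily close to*

*(i) $k$, in classification into $k\ge2$ groups of known sizes;*

*(ii) $\ell$, for any even $\ell\ge2$, in a symmetric binary model of the form (3.1) with edge length $\ell$ and monotone likelihood ratio.*

The proof is in Appendix B.

¹ The proof of the factor 2 in the arXiv version of [BMNT21] uses the claim that the Bayes selector is contained in the scan selector. That inclusion can fail: for $d=3$, $s=2$ and nearly equal likelihood ratios, the Bayes selector takes all three variables. Corollary 2 confirms the theorem without it.

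## 4. Selection under matroid constraints

Let $\mathcal A\subset\Theta_d(s)$ be non-empty. By [GGMS87], $\mathcal A$ is the set of bases of a matroid if and only if every edge of $\mathrm{conv}(\mathcal A)$ has Hamming length 2. Examples are selection under nested quotas, selection of linearly independent columns of a matrix, and selection of a spanning tree of a graph. For matroids, the greedy algorithm computes the scan selector [Edm71].

Theorem 1 gives (1.1) with $K=14$ for every matroid. For the expected loss we can do much better. Recall that a matroid is *regular* if it is represented by a totally unimodular matrix. The spanning trees of a connected graph are the bases of a regular matroid.

**Theorem 4.** *Let $\pi$ be a product-form prior on the bases of a matroid. For all densities,*
$$\mathbf E|\hat\eta-\eta|\le\frac{12}5\,\inf_{\tilde\eta}\mathbf E|\tilde\eta-\eta|.$$
*For regular matroids, $12/5$ can be replaced by $2$, and $2$ is best possible.*

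The proof is in Appendix B. The Rado–Edmonds theorem characterizes matroids by the optimality of the greedy algorithm for linear objectives. Theorems 2 and 4 give a statistical counterpart, with a gap.

**Corollary 3.** *Let $\mathcal A\subset\Theta_d(s)$ be non-empty. If $\mathcal A$ is the set of bases of a matroid, then $\rho(\mathcal A)\le12/5$. Otherwise $\rho(\mathcal A)\ge4$.*

*Proof.* Duplication is parallel extension, which preserves matroids, so the first claim follows from Theorem 4. Distances in $\Theta_d(s)$ are even. By [GGMS87], any other class therefore has $\ell\ge4$, and Theorem 2 applies. ∎

Theorem 4 also gives an explicit expression for the optimal risk. Take the uniform prior, and suppose that the likelihood ratios $L_j=f_{j,1}(X_j)/f_{j,0}(X_j)$ are almost surely positive, finite and distinct. With $\mathrm{cl}$ denoting closure in the matroid, define
$$\Psi=\sum_{j=1}^d\mathbf P\big(\eta_j=1,\ j\in\mathrm{cl}\{i:L_i>L_j\}\big).$$
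For spanning trees, $\Psi$ is the expected number of true edges whose endpoints are joined by a path of edges with larger likelihood ratios.

**Corollary 4.** *Under these assumptions,*
$$\frac56\,\Psi\le\inf_{\tilde\eta}\mathbf E|\tilde\eta-\eta|\le2\Psi.$$
*For regular matroids, $5/6$ can be replaced by $1$.*

*Proof.* The greedy algorithm rejects $j$ exactly when $j\in\mathrm{cl}\{i:L_i>L_j\}$. Since $\hat\eta$ and $\eta$ both have $s$ ones, $\mathbf E|\hat\eta-\eta|=2\Psi$. Apply Theorem 4. ∎

Thus, for the Bayes risk along any sequence of matroids and distributions, exact recovery is possible if and only if $\Psi\to0$. Almost full recovery is possible if and only if $\Psi/s\to0$. If the densities do not depend on $j$ and $f_1/f_0$ is increasing, the greedy algorithm can be run on the observations themselves. It then attains these bounds without knowledge of $f_0$ and $f_1$.

## Appendix A. Proofs for Section 2

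**Proof of Lemma 3.** We use induction on $T$. If $T=0$ or $m=0$, the point $x^*$ suffices. Let $T,m\ge1$, so that $z\ne x^*$.

We first find a more probable point near $z$. Condition $\mu$ on all labels being equal to those of $z$. Then remove these conditions one at a time, only at the sites where $z$ and $x^*$ differ. The mode is $z$ at the start and $x^*$ at the end. Let $z'$ be the first mode different from $z$. Then $\mu(z')>\mu(z)$, and $|z'-z|\le\ell$ by Lemma 1.

Choose $j$ with $z'_j\ne z_j$. By construction, $z_j\ne x_j^*$. We count points separately in $\{x_j\ne z_j\}$ and in $\{x_j=z_j\}$.

The tilt $\mu(\cdot\mid x_j\ne z_j)$ has mode $x^*$ and gives positive mass to $z'$. Moreover $|z'-x^*|>\ell(T-2)$. By induction, its support contains $\binom{T-1}{\le m}$ points within distance $\ell m$ of $x^*$ whose $\mu$-mass is at least $\mu(z')>\mu(z)$.

The tilt $\mu(\cdot\mid x_j=z_j)$ gives positive mass to $z$. Its mode $y$ satisfies $|y-x^*|\le\ell$ by Lemma 1, so $|z-y|>\ell(T-2)$. By induction, its support contains $\binom{T-1}{\le m-1}$ points within distance $\ell(m-1)$ of $y$ whose $\mu$-mass is at least $\mu(z)$. They are within distance $\ell m$ of $x^*$.

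The two collections are disjoint, and $\binom{T-1}{\le m}+\binom{T-1}{\le m-1}=\binom T{\le m}$. ∎

**Proof of Theorem 1.** Put $L=\lceil2\log_2\ell\rceil+5$, so that $K=\ell L$. We have
$$2^L\ge e(2\ell L+1).\tag{A.1}$$
For $\ell=1$ this reads $32\ge11e$. For $\ell\ge2$ it follows from $L\le4\ell$ and $2^L\ge32\ell^2$.

By Lemma 2, it suffices to prove (2.1) for a generic $\mu$ lying between $x^*$ and $c$. For $t=0$, it says that $\mu(x^*)\ge\mu(c)$, which is true. Let $t\ge1$ and $m=Lt$. Define the following subsets of the support of $\mu$:
$$A=\{x:|x-c|\le t\},\qquad B=\{x:|x-x^*|\le\ell m\}.$$
We must show that $\mu(B)\ge\mu(A)$, and may assume that $A\setminus B$ is non-empty.

Let $z$ be the most probable point of $A\setminus B$. Put
$$T=\lceil|z-x^*|/\ell\rceil>m,\qquad u=\lfloor T/m\rfloor\ge1.$$
By (2.3) applied to $z$,
$$t\le n\le\ell T+t\le t\big(\ell L(u+1)+1\big).$$
Using $\binom n{\le t}\le(en/t)^t$, then (A.1) and $u+1\ge2$, we obtain
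$$|A|\le\Big[e\big(\ell L(u+1)+1\big)\Big]^t\le\big[(u+1)2^{L-1}\big]^t\le(u+1)^m\le\binom T{\le m}.$$
For the last step, take $m$ disjoint groups of size $u$ in a set of size $T$, and choose at most one element from each group.

By Lemma 3, $B$ contains at least $|A|$ points of mass at least $\mu(z)$. At most $|A\cap B|$ of them lie in $A$, so at least $|A\setminus B|$ of them lie in $B\setminus A$. Therefore
$$\mu(B\setminus A)\ge|A\setminus B|\,\mu(z)\ge\mu(A\setminus B).\qquad∎$$

**Proof of Theorem 2.** Let $p:\mathcal A^{j,M}\to\mathcal A$ be the map that merges the $M$ copies of site $j$.

*Upper bound.* By Theorem 1, it suffices to show that $\ell(\mathcal A^{j,M})\le\ell$. Let $z,z'$ be adjacent in $\mathcal A^{j,M}$. If $p(z)=p(z')$, then $|z-z'|=2\le\ell$.

Suppose that $p(z)\ne p(z')$. Then $z$ and $z'$ cannot use two different copies of $j$. Indeed, exchanging the copies would give two other points with the same product of masses, and these would also be modes. So $z$ and $z'$ both lie in a subclass where only one given copy is allowed. This subclass is a copy of $\mathcal A$, and they are adjacent in it. Hence $|z-z'|\le\ell$.

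*Lower bound.* Let $x,y\in\mathcal A$ be adjacent with $|x-y|=\ell$. After exchanging their names if necessary, choose $j$ with $x_j=0$ and $y_j=1$. Choose $w\in\mathbb R^d$ such that $x,y$ are the only maximizers of $\langle w,\cdot\rangle$ on $\mathcal A$. On $\mathcal A^{j,M}$, take the product-form prior
$$\pi_\lambda(z)\propto\exp\big(\lambda\langle w,p(z)\rangle-p(z)_j/\lambda\big),$$
and let the observations be uninformative.

For large $\lambda$, the unique mode of $\pi_\lambda$ is the preimage of $x$. As $\lambda\to\infty$, the prior tends to the uniform distribution on this point and the $M$ preimages of $y$. The risk of the scan selector thus tends to $\ell M/(M+1)$.

Consider the constant selector that is 0 on all copies of $j$ and agrees with $y$ elsewhere. Its risk tends to $(M+\ell-1)/(M+1)$. Letting $M\to\infty$ gives $\rho(\mathcal A)\ge\ell$. ∎

## Appendix B. Proofs for Sections 3 and 4

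**Proof of Proposition 1.** (i) Use the labels $0,\dots,k-1$, with group sizes $d-k+1,1,\dots,1$. On the sample space $\{1,\dots,k\}$, put
$$P_0=(1-\beta)\delta_1+\beta\delta_k,\qquad P_a=(1-\varepsilon)\delta_a+\varepsilon\delta_{a+1}\quad(1\le a\le k-1).$$
The selector that outputs $X_j$ when $2\le X_j\le k-1$, and 0 otherwise, has risk $1+(k-2)\varepsilon$.

Consider the event that, for every $a\ge1$, the site with label $a$ shows $a$, and that some site with label 0 shows $k$. Its probability tends to $(1-\varepsilon)^{k-1}$ as $d\to\infty$. On this event each of the values $2,\dots,k-1$ appears once, at a site that cannot receive label 0. So only two kinds of labelings have positive likelihood:

- every label $a\ge1$ is given to a site showing $a$;
- every label $a\ge1$ is given to a site showing $a+1$.

The likelihood ratio of the second kind to the first is $(\varepsilon/(1-\varepsilon))^{k-1}(1-\beta)/\beta$. Fix $\beta$ so small that this exceeds 1. Then the scan selector makes $k$ errors on the event. Let $d\to\infty$ and then $\varepsilon\to0$.

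(ii) Write $\ell=2m+2$. Take $N\ge2$ disjoint groups of sites, each consisting of $m$ core sites and $M$ further sites. An admissible support consists of the core of one group and one further site of the same group. This class is symmetric and is defined by linear equations. Supports from different groups are adjacent, so its edge length is $2m+2$.

On $\{0,1,2\}$ take
$$P_0=(1-\alpha-\beta,\ \alpha,\ \beta),\qquad P_1=(\alpha,\ 1-2\alpha,\ \alpha),\qquad M=\lfloor\varepsilon/\beta\rfloor.$$
With $N$ and $\varepsilon$ fixed, let $\beta\to0$ and then $\alpha\to0$. The likelihood ratio is eventually increasing. The selector that picks the core sites showing 1 has risk tending to 1.

For fixed $\alpha$ and small $\beta$, any support containing a site that shows 2 has larger likelihood than any support without such a site. In the limit, with probability $e^{-\varepsilon}(1-e^{-\varepsilon(N-1)})$, the true group shows no 2 while another group does. The scan selector then makes $\ell$ errors. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

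**Proof of Theorem 4.** Since $\ell\le2$, Lemma 2 reduces (2.2) to the case where $\mu$ lies between its mode $x^*$ and $c$. We may assume that $n\ge1$.

The support of $\mu$ consists of the bases that contain some prescribed elements and avoid some others. It is again the set of bases of a matroid, which is regular if the original one is. On this support, $\mu(B)\propto\prod_{j\in B}\omega_j$ for some $\omega_j>0$.

Let $B^*$ be the base corresponding to $x^*$, and put
$$q_j=\mu\{x_j\ne x_j^*\},\qquad\theta=\frac1n\sum_jq_j.$$
Only the $n$ sites where $x^*$ and $c$ differ can have $q_j>0$. By (2.3), the mean distances to $x^*$ and to $c$ are $n\theta$ and $n(1-\theta)$. It is therefore enough to prove that $\theta\le12/17$ in general, and that $\theta\le2/3$ in the regular case.

*General matroids.* We use the following theorem [AOV21, BH20]: for any matroid, the polynomial $\sum_B\prod_{j\in B}z_j$, summed over its bases, is log-concave on the positive orthant. After rescaling the variables, it follows that
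$$g(z)=\sum_B\mu(B)\prod_{j\in B}z_j$$
is log-concave.

Let $p_j=\mu\{x_j=1\}$. The tangent plane of $\log g$ at $(1,\dots,1)$ gives
$$g(z)\le\exp\Big(\sum_jp_jz_j-s\Big)\qquad\text{for all }z\ge0.$$
Taking $z_j=1/p_j$ on $B^*$ and $z_j=0$ elsewhere, we get
$$\mu(B^*)\le\prod_{j\in B^*}p_j=\prod_{j\in B^*}(1-q_j).$$
This is a special case of entropic independence [AJKPV22]. The same argument for the dual matroid gives $\mu(B^*)\le\prod_{j\notin B^*}(1-q_j)$. Multiplying the two bounds and using Jensen's inequality,
$$-2\log\mu(B^*)\ge-n\log(1-\theta).$$

On the other hand, $B^*$ is a mode, so $-\log\mu(B^*)$ is at most the entropy of $\mu$. With $h$ the binary entropy function in natural logarithms, this entropy is at most $\sum_jh(q_j)\le nh(\theta)$. Hence
$$\phi(\theta):=2h(\theta)+\log(1-\theta)\ge0.$$
The function $\phi$ is concave, $\phi(0)=0$, and
$$17\,\phi(12/17)=24\log(17/12)-7\log(17/5)<8.36-8.56<0.$$
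Thus $\phi$ is negative on $[12/17,1)$, and $\theta<12/17$.

*Regular matroids.* Represent the matroid by a totally unimodular matrix $[I\mid Q]$ whose identity columns correspond to $B^*$. Take $R\subset B^*$ and $C$ disjoint from $B^*$ with $|R|=|C|$. Then $(\det Q_{R,C})^2$ equals 1 if $(B^*\setminus R)\cup C$ is a base, and 0 otherwise.

Put $\bar Q_{ij}=Q_{ij}\sqrt{\omega_j/\omega_i}$, and let $\lambda_i\ge0$ be the eigenvalues of $\bar Q\bar Q^\top$. By the Cauchy–Binet formula,
$$\Phi(z):=\sum_B\frac{\mu(B)}{\mu(B^*)}z^{|B^*\setminus B|}=\det(I+z\bar Q\bar Q^\top)=\prod_i(1+\lambda_iz).$$
Since $|x-x^*|=2|B^*\setminus B|$, we have
$$\frac{n\theta}2=\frac{\Phi'(1)}{\Phi(1)}=\sum_iu_i,\qquad u_i=\frac{\lambda_i}{1+\lambda_i}.$$
Because $B^*$ is a mode and $\mu$ lies between $x^*$ and $c$,
$$\Phi(9)\le\sum_{x:\,\mu(x)>0}3^{|x-x^*|}\le4^n.$$

Next, $1+9\lambda_i=(1+8u_i)/(1-u_i)$, and
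$$\log\frac{1+8u}{1-u}\ge\frac{81}{19}\,u\qquad\text{for }0\le u<1.$$
Indeed, the difference of the two sides vanishes at 0, increases on $[0,5/24]$, decreases on $[5/24,2/3]$ and increases afterwards. Its value at $2/3$ is $\log19-54/19>0$. Consequently
$$\frac{n\theta}2\le\frac{19}{81}\log\Phi(9)\le\frac{19\log4}{81}\,n<\frac n3,$$
so $\theta<2/3$.

Finally, $\Theta_d(1)$ is the set of spanning trees of a graph with two vertices and $d$ parallel edges. The example in Proposition 1(i) with $k=2$ uses this class, so the factor 2 cannot be improved. ∎
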